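# THE LENGTH OF MAX-MIN FORMULAS FOR ISOTONIC REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The classical closed form for an isotonic regression uses only maxima, minima and averages, but exponentially many of them. We determine, up to a polynomial, the worst-case length of the shortest such expression when intermediate results may be reused and constants may be added. For $m$ weighted points, data in $[-1,1]$ and error $\varepsilon$, it is $m+\min\{2^m,\log(1/\varepsilon)\}$. An exact expression can require $2^{\Omega(m)}$ operations even on a tree of height two with two distinct weights, provided their ratio is very large. On that tree $O(m^2)$ operations suffice once subtraction is allowed. For every quasi-order and all weights, error $\varepsilon>0$ is attained without subtraction in length polynomial in $m$ and $\log(1/\varepsilon)$.

Key Words: Isotonic regression, max-min formula, quasi-order, pooling, monotone circuit, lower bound.

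AMS Classification numbers 68Q17, 90C20, 62G08

## 1. Introduction.

Let $X$ be a set of $m$ points carrying a quasi-order $\lesssim$ and positive weights $w$. Given data $g$ on $X$, write $g^*$ for the order-preserving function $h$ that minimizes $\sum_x w(x)(g(x)-h(x))^2$. If $Av(S)$ is the weighted average of $g$ over $S$, then

$$g^*(x)=\max_{A\ni x}\ \min_{B\ni x}\ Av(A\cap B), \tag{1.1}$$

where $A$ ranges over upper sets and $B$ over lower sets (Brunk (1955); Barlow et al. (1972)).

Dykstra (1981) pointed out that there are usually far too many sets for (1.1) to be of use. Following the treatment of rooted trees by Thompson (1962), he turned to a pooling scheme, which inspects the data before deciding which averages to form. Algorithms that branch on the data are now known to take polynomial time for every order (see Hochbaum and Queyranne (2003)). This leaves the question of whether (1.1) itself has to be long. A cleverer expression in the same operations, sharing its partial results, might be short.

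An *averaging program* is a fixed, nonempty list of steps, each of the form

$$\max(v,v'),\qquad \min(v,v'),\qquad \alpha v+(1-\alpha)v'+c\quad(0\le\alpha\le1,\ c\in\mathbb R).$$

Here $v$ and $v'$ are data values or earlier steps. The last step is the output, and the number of steps is the *length*. The list and its constants may depend in any way on the order and the weights, but not on $g$. The program has *error at most $\varepsilon$* at $x$ if its output is within $\varepsilon$ of $g^*(x)$ for all $g\in[-1,1]^X$. Formula (1.1) is an exact program of length $2^{O(m)}$. We prove the following.

i) *Exact programs.* There are trees of height two, with weights $1$ and $W$, on which every exact program has length $2^{\Omega(m)}$ once $W\ge 2^{2^m}$. Theorem 2.1 gives a bound for general $W$ and $\varepsilon$. For programs that are exact on all real data, arbitrary nonnegative coefficients do not help (Corollary 2.1).

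ii) *Approximate programs.* For every quasi-order, all weights and $0<\varepsilon\le1/4$, there is a program with error at most $\varepsilon$ whose length is polynomial in $m$ and $\log(1/\varepsilon)$. The polynomial does not depend on the weights (Theorem 4.1). With i), this determines the worst-case length up to a polynomial at every precision (Corollary 4.1).

iii) *The boundary.* The trees in i) have exact programs of length $O(m^2)$ if negative coefficients are admitted. Rooted trees with two distinct weights have exact averaging programs of polynomial length (Section 5).

Thus isotonic regression without branching or subtraction is weakly polynomial, and provably not strongly polynomial.

Averaging programs are monotone circuits, close to the min-max networks of Sill (1998). Exponential lower bounds for circuits with sums and only one of max and min go back to Jerrum and Snir (1982). Versions allowing nonnegative coefficients are due to Hertrich and Loho (2024) and Hertrich and Stargalla (2026). Such circuits compute only convex or only concave functions, and $g^*(x)$ is in general neither. With subtraction, short exact circuits were recently found for weighted matching and related problems (reference (18)).

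When max and min are both present, the lower bounds known to us come from monotone Boolean complexity (Pudlák (1997); Mikulincer and Reichman (2022)). They have a fractional power of the number of inputs in the exponent (see Cavalar, Kumar and Rossman (2022)). We know of no earlier bound of the form $2^{\Omega(m)}$ in this setting. Moreover, by ii), no argument confined to data of polynomial precision could prove i).

From the older lower bounds we borrow the choice of a step that involves between one third and two thirds of a solution. We then show that the value of this step, at one generic data set with exponentially many ties, reveals a constant fraction of the solution.

The closest precedent for ii) is the theorem of Beimel and Weinreb (2006) that one linear inequality with large nonnegative coefficients has a small monotone circuit. Here exponentially many inequalities, one for each upper set, must be handled together. We also use scaling (Edmonds and Karp (1972)), monotone substitutes for negation (Berkowitz (1982)), repeated folding (Telgarsky (2015)), and the derandomization argument of Adleman (1978).

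Three restrictions should be kept in mind. The lower bound says nothing about algorithms that branch, such as Dykstra's. It needs very unequal weights, and the exact problem with equal weights remains open. Finally, the programs in ii) are obtained by random choices, and their polynomial length is too large for practical use.

## 2. The Lower Bound.

Call data values and steps *nodes*. Every node is a nondecreasing function of $g$, and it changes by at most $\max_x|g(x)-g'(x)|$ when $g$ is replaced by $g'$.

A *pattern* selects one argument of each max step and each min step. A program of length $s$ has at most $2^s$ patterns. Under a pattern $\pi$, each node $v$ becomes an affine function $v_\pi(g)$ whose coefficients are nonnegative and sum to one. The pattern is *active* at $g$ if all its selections are correct there. In that case $v(g)=v_\pi(g)$ for all $v$.

The tree $T(k,W)$ has a center $x_0$, *leaves* $x_1,\dots,x_k$ and *anchors* $x_1',\dots,x_k'$, so that $m=2k+1$. Its relations are $x_0\lesssim x_i$ and $x_i'\lesssim x_i$. Anchors have weight $W$ and the other points have weight $1$. A tiny change in the datum at an anchor can decide whether its leaf is pooled with the center. We organize the leaves by means of a graph.

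**Lemma 2.1.** There is $\kappa>0$ such that, for every large even $n$, some cubic graph with $n$ vertices and $E=3n/2$ edges has the following property. If $T$ is a set of edges with $E/3<|T|\le 2E/3$, then at least $\kappa n$ vertices meet both $T$ and its complement.

*Proof.* By Bollobás (1988), there are $h>0$ and, for all large even $n$, cubic graphs in which every set $V$ of at most $n/2$ vertices has at least $h|V|$ outgoing edges. Suppose $b$ vertices meet both $T$ and its complement. The vertices meeting only $T$ number at least $n/3-b$, and so do those meeting only the complement. Every edge leaving the smaller of these two sets ends at one of the $b$ vertices. Hence $3b\ge h(n/3-b)$. ∎

Take this graph for the largest even $n$ with $6n\le k$. Label $4E=6n$ of the leaves by the pairs $(e,a)$, where $e$ is an edge and $a$ assigns a bit to each end of $e$. For $z\in\{0,1\}^n$, let $S(z)$ consist of the $E$ leaves $(e,z|_e)$.

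Number the edges at each vertex $u$ as $e_1,e_2,e_3$. For $b\in\{0,1\}$, take free parameters $\theta(u,b,e_1)$ and $\theta(u,b,e_2)$ in $[-1/(16E),1/(16E)]$, and let $\theta(u,b,e_3)$ be minus their sum. Define data $g^\theta$ to be $1/2$ at the center, $0$ at the anchors, and

$$-\frac1{2E}+\theta(u,a_u,e)+\theta(u',a_{u'},e)$$

at the leaf $(e,a)$ with $e=uu'$. Unlabeled leaves receive $-1/(2E)$. All leaf values lie in $[-3/(4E),-1/(4E)]$. For *every* $z$, the sum of $g^\theta$ over $S(z)\cup\{x_0\}$ is zero.

For $\delta>0$, modify $g^\theta$ by putting $-3\delta$ at the anchors of the leaves in $S(z)$ and $3\delta$ at the other anchors. Let $Q_z$ be the cube of half-side $\delta$ about the resulting point. It lies within $4\delta$ of $g^\theta$ in the maximum norm.

**Lemma 2.2.** If $\delta\le 1/(8E)$ and $W\ge2/\delta$, then $g^*(x_0)=Av(S(z)\cup\{x_0\})$ for all $g\in Q_z$.

*Proof.* This average lies in $[-\delta,\delta]$, and every leaf value is at most $-\delta$. So the regression restricted to $S(z)\cup\{x_0\}$ is constant and equal to the average. Leave the anchors of $S(z)$ at their own values, which are at most $-2\delta$. Pool each other leaf with its anchor, which it violates. Such a pair has average at least $(2\delta W-1)/(W+1)\ge\delta$. These separately optimal fits together form an isotonic function, so they give $g^*$ (Dykstra (1981), Lemma 3.1). ∎

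**Lemma 2.3.** Under the hypotheses of Lemma 2.2, suppose a program of length $s$ has error at most $\varepsilon$ at $x_0$, where

$$\gamma=\frac1{8sE^2},\qquad \varepsilon\le\frac{\delta\gamma^{s+1}}{2^{s+2}m}. \tag{2.1}$$

Then for each $z$ there are a pattern $\pi$ active somewhere in $Q_z$, a step $v$, and an edge set $T$ with $E/3<|T|\le2E/3$, such that in $v_\pi$:

a) the leaves outside $S(z)$ have total coefficient at most $\gamma/4$;

b) the coefficient of $(e,z|_e)$ exceeds that of $(e',z|_{e'})$ by at least $\gamma$ whenever $e\in T$ and $e'\notin T$.

*Proof.* Some pattern $\pi$ is active on a fraction at least $2^{-s}$ of $Q_z$. There the affine output is within $\varepsilon$ of the average in Lemma 2.2. If these two affine functions differ by $\Delta>0$ in some coefficient, they can be that close on a fraction at most $\varepsilon/(\Delta\delta)$ of the cube. So all their coefficients agree within $2^s\varepsilon/\delta\le\gamma^{s+1}/(4m)$. In the output, therefore, each leaf of $S(z)$ has coefficient at least $1/(4E)$, and the other leaves have total coefficient at most $\gamma^{s+1}/4$.

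Let $p_v(e)$ be the coefficient of $(e,z|_e)$ in $v_\pi$. The steps give at most $sE$ such numbers, and the data values give only $0$ and $1$. Hence one of the intervals $[i\gamma,(i+1)\gamma)$, $1\le i\le sE+1$, contains none of them. Call it $[\tau-\gamma,\tau)$, and note that $\tau\le1/(4E)$. Put $T_v=\{e:p_v(e)\ge\tau\}$. This set contains every edge when $v$ is the output, and at most one edge when $v$ is a data value.

Start at the output and move backward as long as $|T_v|>2E/3$, by these rules.

- At a max or min step, move to the selected argument.
- At an averaging step with a coefficient below $\gamma$, move to the other argument $v'$. For $e\in T_v$ we have $p_{v'}(e)>\tau-\gamma$, so $T_{v'}\supset T_v$.
- At any other averaging step, $T_v$ lies in the union of the sets of the two arguments. Move to the argument with the larger set.

No move reduces the size of the set by more than half. We therefore stop at a step $v$ with $E/3<|T_v|\le2E/3$. The empty interval gives b). Each move followed a coefficient of at least $\gamma$, so each coefficient of the output is at least $\gamma^s$ times the corresponding coefficient of $v_\pi$. This gives a). ∎

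**Theorem 2.1.** There is an absolute constant $c>0$ with the following property. Let $k$ be large, let $\varepsilon\ge0$, and suppose $\ell=\log_2\min\{W,1/\varepsilon\}\ge2$. Then every averaging program with error at most $\varepsilon$ at the center of $T(k,W)$ has length at least

$$\min\left\{2^{ck},\ \frac{c\,\ell}{\log_2(k\ell)}\right\}.$$

In particular, if $W\ge2^{2^k}$, exact programs have length $2^{\Omega(k)}$.

*Proof.* Suppose the length satisfies $s<c\ell/\log_2(k\ell)$. Take $\gamma$ as in (2.1) and $\delta=\gamma/(1024\,Es4^s)$. The conditions $W\ge2/\delta$ and (2.1) hold as soon as $\ell\ge Cs\log_2(sk)$ for an absolute constant $C$. So they hold if $c$ is small.

For a step $v$ and a pattern $\pi$, the number $v_\pi(g^\theta)$ is an affine function of the free parameters. Choose these parameters independently and uniformly. If two such affine functions differ by at least $\gamma/2$ in the coefficient of some parameter, their values are within $16\delta$ with probability at most $512E\delta/\gamma$. There are at most $s4^s$ triples $(v,\pi,\pi')$, so the total probability is at most $1/2$. We may therefore fix $\theta$ so that the following holds.

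($*$) If $|v_\pi(g^\theta)-v_{\pi'}(g^\theta)|\le16\delta$, then these two functions of the parameters differ by less than $\gamma/2$ in every coefficient.

Apply Lemma 2.3 to each $z$. Suppose $z$ and $z'$ receive the same step $v$, with patterns $\pi$ and $\pi'$, and let $T$ be the edge set for $z$. Each pattern is active at a point within $4\delta$ of $g^\theta$. Hence both $v_\pi(g^\theta)$ and $v_{\pi'}(g^\theta)$ are within $8\delta$ of $v(g^\theta)$, and ($*$) applies.

Let $u$ be a vertex meeting both $T$ and its complement. For some $i\in\{1,2\}$, exactly one of its edges $e_i,e_3$ lies in $T$. The coefficient of the parameter $\theta(u,z_u,e_i)$ is the total coefficient of the leaves $(e_i,a)$ with $a_u=z_u$, minus that of the leaves $(e_3,a)$ with $a_u=z_u$.

Under $\pi$, its absolute value is at least $3\gamma/4$, by a) and b). If $z'_u\ne z_u$, none of these leaves belongs to $S(z')$, so under $\pi'$ its absolute value is at most $\gamma/4$. This contradicts ($*$).

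Thus $z'$ agrees with $z$ at $\kappa n$ or more vertices, and these vertices are determined by $z$. Each step is therefore received by at most $2^{(1-\kappa)n}$ of the $2^n$ vectors. It follows that $s\ge2^{\kappa n}$, and $n\ge k/7$. ∎

The proof applies unchanged when $W=\infty$. The anchors are then variable lower bounds in an equal-weight regression on a star.

**Corollary 2.1.** Allow steps $\alpha v+\alpha'v'+c$ with arbitrary $\alpha,\alpha'\ge0$. If $W\ge2^{2^k}$, a program that returns $g^*(x_0)$ on $T(k,W)$ for all real $g$ still has length $2^{\Omega(k)}$.

*Proof.* By induction, each node satisfies $v(g+t)=\lambda_vt+\tilde v(g)$ for all sufficiently large constants $t$, with $\lambda_v\ge0$ independent of $g$. At a max or min step whose arguments have different $\lambda$, one argument is always selected. At the remaining steps, $\tilde v$ obeys the same recurrence as $v$. Also $\tilde v$ is constant when $\lambda_v=0$. Hence the functions $\tilde v/\lambda_v$ with $\lambda_v>0$ are computed by an averaging program of no greater length. Since $(g+t)^*=g^*+t$, its output is $g^*(x_0)$. ∎

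## 3. Justification of the Approximation.

In this section $X$ is partially ordered, its points are denoted $i,j$, and $i<j$ is the strict order. Write $y(S)=\sum_{j\in S}y_j$. Let $U(y)$ be the largest upper set maximizing $y(S)$. For any data $h$ and weights $w$,

$$U(wh)=\{j:h^*(j)\ge0\}. \tag{3.1}$$

Indeed, the sum of $w(h-h^*)$ is nonpositive on every upper set and is zero on the set on the right (Barlow et al. (1972), Chapter 1). That set is also the largest maximizer of the sum of $wh^*$. By (3.1) and (1.1), $U(y)$ increases with $y$.

A *monotone circuit* has AND gates, OR gates and constants. An integer $z$ is given in *unary* by the truth values of the statements $z\ge t$.

**Lemma 3.1.** For integer vectors $z\in[-N,N]^X$ given in unary, membership of each point in $U(z)$ is computed by a monotone circuit of size polynomial in $m$ and $N$.

*Proof.* Use equal weights. Each value of $z^*$ is then either nonnegative or at most $-1/m$, so it suffices to approximate $z^*$ within $1/(4m)$.

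Let $\Phi(v)=\frac12\sum_{i<j}(v_i-v_j)_+^2$, and let $v$ minimize $\frac12\|v-z\|^2+K\Phi(v)$. Comparison with the zero vector gives $v_i-v_j\le\eta=N\sqrt{m/K}$ for $i<j$. So the isotonic vector $v'_j=\max_{i\lesssim j}v_i$ is within $\eta$ of $v$ in each coordinate. We have $\langle z-z^*,v'-z^*\rangle\le0$ because $z^*$ is a projection. By convexity,

$$\langle z-v,z^*-v\rangle=K\langle\nabla\Phi(v),z^*-v\rangle\le K(\Phi(z^*)-\Phi(v))\le0.$$

Combining these, $\|v-z^*\|^2\le\langle z-z^*,v-v'\rangle\le2Nm\eta$. A polynomial $K$ thus makes $\|v-z^*\|\le1/(16m)$.

The vector $v$ is the fixed point of $v\mapsto\rho z+(1-\rho)F(v)$, where $\rho=1/(1+Km)$ and $F(v)=v-\nabla\Phi(v)/m$. The coordinate $F(v)_i$ is the average over $j$ of $\min(v_i,v_j)$ if $i<j$, of $\max(v_i,v_j)$ if $j<i$, and of $v_i$ otherwise. The map therefore contracts the maximum norm by the factor $1-\rho$. Iteration from $z$ gives an averaging program of polynomial length $s$ that approximates $z^*$ within $1/(8m)$, with all values in $[-N,N]$.

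Round every step down to a multiple of $1/(8ms)$. This adds error at most $1/(8m)$. Each rounded step takes polynomially many values and is nondecreasing in its two arguments. Each bit of its unary form is therefore an OR of polynomially many ANDs of bits of the arguments. ∎

We next pass from small integers to large ones. Fix positive integer weights $w_j$ and an integer $n_0\in[1,2^q)$. The unknowns are integers $n_j\in[1,2^q)$, and we put $y_j=w_j(n_j-n_0)$. A *query gate* for $j$ receives the $q$ binary digits of an integer $d$ and returns the truth value of $n_j+d\ge2^q$. This is the circuit's only access to $n_j$.

**Lemma 3.2.** For each point $x$ there is a randomly chosen circuit of AND, OR and query gates that, for each fixed $(n_j)$, decides whether $x\in U(y)$ with probability at least $9/10$. Its size is polynomial in $m$, $q$ and $\log\max_jw_j$.

*Proof.* Call an integer *known* if the circuit has wires for its binary digits and for their complements. By De Morgan's laws, any polynomial-time function of known integers can be made known with polynomially many AND and OR gates. In particular, if $D$ is known, one query decides whether $y_j+D\ge t$ for a given constant $t$. For this is the statement $n_j\ge n_0+\lceil(t-D)/w_j\rceil$, and the threshold may be truncated to $[1,2^q]$.

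Choose $\ell$ so that $2^\ell$ bounds every possible $|y_j|$, and put

$$Q=10m^3(\ell+1),\qquad Q'=2m+2Q,\qquad N=2(m^2Q'+1),\qquad C=mN+2.$$

There is one round for each scale $\beta=2^\ell,2^{\ell-1},\dots,1$. We maintain a partition of $X$ into an upper set $H$, a lower set $L$ and a remainder $A$, together with integers $D_j$. Write $y'=y+D$, and let $U_A$ denote $U$ for the order restricted to $A$. At the start of each round the following hold.

1) $U(y)=H\cup U_A(y')$.

2) $|y'_j|\le N\beta$ for $j\in A$.

3) There are wires for the statements $j\in H$ and $j\notin L$, for every $j$, and $D_j$ is known whenever $j\in A$.

For $j\notin A$, the wires meant to hold $D_j$ may carry arbitrary bits. Initially $A=X$ and $D=0$.

At any moment, define $z_j=\lfloor y'_j/\beta\rfloor$ on $A$, $z_j=C$ on $H$ and $z_j=-C$ on $L$. We shall see that $|z_j|\le mN$ on $A$ throughout. The unary form of $z$ is then available. For $-C<t\le C$, we have $z_j\ge t$ exactly when either $j\in H$, or both $j\notin L$ and the query for $y'_j\ge t\beta$ succeeds. The arbitrary bits do not affect this expression.

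*Separation.* Compute $U(z)$ and $U(z+1)$ by Lemma 3.1. They equal $H\cup U_A(z)$ and $H\cup U_A(z+1)$. Since $\beta z\le y'\le\beta(z+1)$ on $A$, the set $U(y)$ lies between them. Replace $H$ by $U(z)$ and $L$ by the complement of $U(z+1)$, and update $A$ and $z$ accordingly. Properties 1)–3) persist. Optimality of the two sets gives

$$z(S)\le0\ \text{ for every upper set } S \text{ of } A,\qquad z(A)\ge-m. \tag{3.2}$$

In the last round $z=y'$ on $A$, so the new $H$ is $U(y)$ and we stop.

*Transfers.* In the other rounds, treat each pair $i<j$ of $X$ once, in a fixed order. Let $M_{11}$, $M_{01}$ and $M_{00}$ be the maxima of $z$ over the upper sets of $X$ containing, respectively, both points, only $j$, and neither point. Put

$$\sigma^+=M_{11}-M_{01},\qquad \sigma^-=M_{00}-M_{01}.$$

Let $e_i$ denote a unit vector. For $t$ in a polynomial range and a sufficiently large polynomial $C'$,

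$$\sigma^+\ge t\iff i\in U(z+C'e_j-te_i),\qquad \sigma^-\le t\iff j\in U(z-C'e_i+te_j). \tag{3.3}$$

Lemma 3.1 thus supplies wires for lower bounds on $\sigma^+$ and for upper bounds on $\sigma^-$.

Draw $\omega$ uniformly from $\{2m,\dots,2m+Q-1\}$, afresh for this pair and round, and put

$$\phi(\sigma)=\max\{0,\ Q\lfloor(\sigma-\omega)/Q\rfloor\}.$$

By (3.2), $H$ maximizes $z$ over the upper sets of $X$, and $H\cup A$ is within $m$ of the maximum. There are three cases in which at least one of $i,j$ belongs to $A$.

- If $i\in A$ and $j\in H$, the set $H$ shows that $\sigma^+,\sigma^-\le0$.
- If $i\in L$ and $j\in A$, the set $H\cup A$ shows that $\sigma^+,\sigma^-\le m$.
- If $i,j\in A$, these two sets show that $\sigma^--m\le\sigma^+\le\sigma^-$.

In the first two cases $\phi(\sigma^+)=\phi(\sigma^-)=0$. In the third, $\phi(\sigma^+)=\phi(\sigma^-)$ except with probability at most $m/Q$. Suppose equality holds, and call the common value $f$. By (3.3), we have wires both for $f\ge t$ and for $f<t$, so $f$ is known. Subtract $\beta f$ from $D_i$ and add $\beta f$ to $D_j$. This preserves 3). If neither point belongs to $A$, the same gates alter only wires that are allowed to be arbitrary.

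Consider a transfer with $i,j\in A$. Among the upper sets $S$ of $A$, it changes $z(S)$ only when $j\in S$ and $i\notin S$, and then it adds $f$. Before the transfer, the maximum of $z$ over these sets is $-\sigma^-$.

If $f>0$, then $f\le\sigma^--2m$. Both before and after the transfer, each such set therefore has $z(S)\le-2m$, and hence $y'(S)<0=y'(\emptyset)$. So 1) and (3.2) persist.

Also, the sums $z(S)$ never decrease during the transfers, so they remain in $[-mN,0]$. Each $z_j$ is a difference of two such sums. This proves the promised bound $|z_j|\le mN$, and it also gives $f\le mN$.

*Reduction of the range.* We always have $f\ge\sigma^--Q'$. After all transfers, each pair $i<j$ in $A$ therefore has an upper set $S_{ij}$ of $A$ that contains $j$, omits $i$, and satisfies $z(S_{ij})\ge-Q'$. By (3.2), upper sets of $A$ satisfy

$$z(S\cap S')=z(S)+z(S')-z(S\cup S')\ge z(S)+z(S').$$

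Fix $j\in A$. Let $S$ be the intersection of the sets $S_{ij}$, or $A$ if there are none. Then $z(S)\ge-mQ'$, and $S\setminus\{j\}$ is an upper set of $A$. Hence $z_j\ge-mQ'$. As this holds for all $j\in A$ and $z(A)\le0$, we also have $z_j\le m^2Q'$. Thus $|y'_j|\le N\beta/2$, which is 2) for the next round.

There are at most $(\ell+1)m^2$ transfers, so the probability of any failure is at most $1/10$. Each separation and each transfer uses polynomially many gates. ∎

## 4. The Algorithm.

The program maintains an estimate $r$ of $g^*(x)$ and repeatedly moves it a short distance up or down. Adding the same constant to all inputs of an averaging program adds that constant to every step. In describing one move we may therefore take $r=0$. Truth values are represented by $0$ and a small number $a$, so that AND is min and OR is max. The remaining task is to build a query gate whose output has the same amplitude $a$ as its input bits.

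Let $u>0$, let $P\ge4$ be a power of two, and put $a=u/P$. Call $\xi\in[u,2^qu)$ *regular* if the fractional part of $\xi/(2^tu)$ lies in $[1/P,1-1/P]$ for $t=0,\dots,q-1$. The median of three numbers, written $\operatorname{med}$, takes four max and min steps.

**Lemma 4.1.** There is a program of length $O(q^2\log P)$, with inputs $0,\xi,ad_0,\dots,ad_{q-1}$, that behaves as follows when $\xi$ is regular and each $d_t$ is $0$ or $1$. It returns $a$ if $\lfloor\xi/u\rfloor+\sum_t2^td_t\ge2^q$, and $0$ otherwise.

*Proof.* We first construct staircases. Let $\zeta\in[0,2^b\Lambda]$, and represent a number $\sigma$ by the pair $(p,p')=((\zeta+\sigma)/2,(\zeta-\sigma)/2)$. The pair $(\zeta,0)$ represents $\sigma=\zeta$. The maximum and minimum of $p-c/2$ and $p'+c/2$ represent $|\sigma-c|$.

Apply this operation with $c=2^{b-1}\Lambda,\dots,2\Lambda,\Lambda,\Lambda/2$. The result represents $\Lambda/2-\operatorname{dist}(\zeta,\Lambda\mathbb Z)$. So $p-\Lambda/4$ equals $(\zeta-\operatorname{dist}(\zeta,\Lambda\mathbb Z))/2$. For an integer $i$ and $0\le f<1$, this function sends

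$$\Lambda(i+f)\quad\text{to}\quad \tfrac{\Lambda}{2}\,\bigl(i+\max\{0,2f-1\}\bigr).$$

Compose $\log_2P$ such functions, with periods $\Lambda,\Lambda/2,\Lambda/4,\dots$. The composition sends $\Lambda(i+f)$ to $\Lambda i/P$ whenever $f\le1-1/P$.

Let $n=\lfloor\xi/u\rfloor$ and $\lambda_t=2^ta\lfloor n/2^t\rfloor$. For $t<q$, run the composition with $\Lambda=2^tu$ and $b=q-t$, but supply the inputs $(\xi,\rho)$ in place of $(\zeta,0)$, where $\rho\in\{0,a\}$. The output is $\rho$ plus the value of the staircase at $\xi-\rho$. By regularity this is $\rho+\lambda_t$. Since $\lambda_q=0$, the number $\rho+\lambda_q$ is available as well.

Now define $B_0=\lambda_0$ and

$$B_{t+1}=\operatorname{med}\bigl(B_t-2^ta,\ B_t,\ \lambda_{t+1}+ad_t\bigr).$$

We claim that $B_t=\lambda_t+ac_t$, where $c_t$ is the carry into position $t$ in the binary addition of $n$ and $\sum_t 2^td_t$. Assume this for $t$. If digit $t$ of $n$ is $0$, then $\lambda_t=\lambda_{t+1}$ and the median is $\lambda_{t+1}+a\min(c_t,d_t)$. If the digit is $1$, then $\lambda_t=\lambda_{t+1}+2^ta$ and the median is $\lambda_{t+1}+a\max(c_t,d_t)$. This is the rule for carries. Hence $B_q=ac_q$, as required. ∎

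**Lemma 4.2.** Let $X$ be partially ordered with integer weights, let $x\in X$, and let $u=2^{-i}$ with $i\ge1$. There are an integer $P$ and a program $R_u(g,r)$, with $P$ and the length both polynomial in $m$, $i$ and $\log\max w$, having the following properties for $a=u/P$. The output always lies in $[r-a/2,r+a/2]$. If $|g-r|\le4$ at all points, the output is $r+a/2$ when $g^*(x)>r+u$, and $r-a/2$ when $g^*(x)<r-u$.

*Proof.* Take $r=0$ and $q=i+5$, and let $P$ be the least power of two exceeding $20mq$. Suppose first that all values of $g$ are multiples of $u$ in $[-4,4]$. Draw $\omega$ uniformly from $[8,24]$, and put

$$\xi_j=g(j)+\omega,\qquad n_j=\lfloor\xi_j/u\rfloor,\qquad n_0=\lfloor\omega/u\rfloor.$$

Then $n_j-n_0=g(j)/u$. Each period $2^tu$ with $t<q$ divides $16$. So all the $\xi_j$ are regular, except with probability at most $2mq/P\le1/10$.

Implement the circuit of Lemma 3.2, using Lemma 4.1 for its queries. By (3.1), with probability at least $4/5$ the output is $a$ if $g^*(x)\ge0$, and $0$ otherwise.

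Take the median of an odd number $K$ of independent copies, using $O(K^2)$ max and min steps. By Hoeffding's inequality it is wrong with probability at most $e^{-0.18K}$. Only $(8/u+1)^m$ data sets are under consideration. For some $K=O(mi)$, one fixed choice of the random constants is therefore correct for all of them.

Truncate this program's output to $[0,a]$ and subtract $a/2$. For general $g$ with $g^*(x)>u$, round $g$ down to multiples of $u$. By (1.1), the regression at $x$ stays nonnegative. Since the program is nondecreasing, its output at $g$ is $a/2$. When $g^*(x)<-u$, round up instead. ∎

**Theorem 4.1.** For every quasi-order on $m$ points, all positive weights, every point $x$ and $0<\varepsilon\le1/4$, there is an averaging program with error at most $\varepsilon$ at $x$. Its length is at most $(m+\log(1/\varepsilon))^{O(1)}$, with absolute constants.

*Proof.* First pool each class of equivalent points, using fewer than $m$ averaging steps. This leaves a weighted partial order with the same regression (Dykstra (1981), Lemma 2.1).

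Next we simplify the weights. Put $K=\lceil8m/\varepsilon\rceil$, sort the weights, and reduce to $K$ every ratio of consecutive weights that exceeds $K$. Scale so that the smallest weight is $K$, and round up to integers. The new weights have $O(m\log K)$ digits.

Within any set $S$, consider the ratio of a weight to the largest weight in $S$. The reduction either leaves this ratio unchanged, or the old and new ratios are both at most $1/K$. The rounding changes it by at most $1/K$. Hence $Av(S)$ changes by at most $4m/K\le\varepsilon/2$. By (1.1), the same is true of $g^*(x)$. From now on use the new weights.

Start with $r=g(x)$ and $u=1/2$, so that $|r-g^*(x)|\le4u$. Replace $r$ by $R_u(g,r)$ a total of $4P$ times. While the error exceeds $u$, each replacement lowers it by $u/(2P)$. Once the error is at most $u$, it never again exceeds $2u$ during these replacements. In particular it is always at most $2$, so $|g-r|\le4$ and Lemma 4.2 applies throughout.

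At the end the error is at most $2u$. Halve $u$ and repeat. After $O(\log(1/\varepsilon))$ halvings the error is at most $\varepsilon/2$. ∎

**Corollary 4.1.** Let $s(m,\varepsilon)$ be the length of the shortest averaging program with error at most $\varepsilon$, maximized over weighted quasi-orders on at most $m$ points and over the point $x$. For large $m$ and $0\le\varepsilon\le1/4$, uniformly in $\varepsilon$,

$$s(m,\varepsilon)=\bigl(m+\min\{2^m,\log(1/\varepsilon)\}\bigr)^{\Theta(1)}.$$

*Proof.* The upper bound follows from (1.1) and Theorem 4.1. If all points are equivalent and equally weighted, a program must read at least $3m/4$ of the data, so $s(m,\varepsilon)\ge3m/8$. This gives the lower bound when $\log(1/\varepsilon)\le m^2$. Otherwise apply Theorem 2.1 with $W$ sufficiently large. ∎

## 5. An Example.

We return to $T(k,W)$ and show what subtraction accomplishes there. Put

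$$a_i=\max\left\{g(x_i),\ \frac{Wg(x_i')+g(x_i)}{W+1}\right\},\qquad b_i=\max\{g(x_i),\,g(x_i')\},$$

so that $a_i\le b_i$. If the center is held at $\lambda$, the best fit at $x_i$ is $\max(\lambda,a_i)$. The anchor is then fitted by the smaller of this value and $g(x_i')$. Differentiating the resulting sum of squares shows that $g^*(x_0)$ is the root of

$$\psi(\lambda)=\lambda-g(x_0)+\sum_{i=1}^k\bigl[(W+1)(\lambda-a_i)_+-W(\lambda-b_i)_+\bigr].$$

Sort the $a_i$ and the $b_i$ separately. This takes $O(k^2)$ max and min steps, preserves $a_i\le b_i$, and leaves $\psi$ unchanged. Let $A_i$ and $B_i$ be the sums of the $i$ smallest terms of the two lists. Then

$$\psi(\lambda)=\max_{0\le i\le k}\ \min_{0\le j\le i}\bigl[\lambda-g(x_0)+(W+1)(i\lambda-A_i)-W(j\lambda-B_j)\bigr].$$

To see this, note that the inner minimum equals $\lambda-g(x_0)$ plus the first $i$ terms $(W+1)(\lambda-a_l)-W(\lambda-b_l)_+$. Such a term is nonnegative when $a_l<\lambda$ and nonpositive otherwise.

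Every line in the display has positive slope. Taking roots gives

$$g^*(x_0)=\min_{0\le i\le k}\ \max_{0\le j\le i}\ \frac{g(x_0)+(W+1)A_i-WB_j}{1+i+W(i-j)}. \tag{5.1}$$

This is exact and has length $O(k^2)$. Its only negative coefficients are those of the $B_j$. For $W\ge2^{2^k}$, Corollary 2.1 shows that removing them raises the length to $2^{\Omega(k)}$.

Each leaf of $T(k,W)$ has two immediate predecessors, which is the situation excluded in Thompson's algorithm. On a rooted tree, let $\mu(y)$ be the least average of a connected set with least element $y$. Then

$$g^*(x)=\max_{y\lesssim x}\mu(y).$$

Indeed, $\mu(y)$ is the value at $y$ of the regression restricted to the points above or equal to $y$. This is at most $g^*(y)$, by the dual of Lemma 2.2 of Dykstra (1981). Equality holds when $y$ is the least point of the connected pool containing $x$.

Suppose the weights take only two values. For each $y$ and each possible number of light and of heavy points, record the least average of a connected set of that composition with least element $y$. These tables are built by attaching one subtree at a time. Each new entry is a minimum of polynomially many averages with fixed coefficients. Rooted trees with two weights therefore have exact averaging programs of polynomial length, whatever the ratio of the weights. By Theorem 2.1, this fails for trees in which a point may have two immediate predecessors.
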